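# SUBGRADIENTS OF VECTOR-VALUED CONVEX FUNCTIONS WITHOUT CONTINUITY, AND THE SPACE $c_0$

Claude

*Autonomous unpublished manuscript*

## Abstract.

Zowe [15] proved that a continuous convex function on a reflexive Banach space has subgradients whenever the dual of the order cone has a Mackey interior point. We keep this condition on the cone and ask whether continuity can be weakened to lower semicontinuity of the scalarized directional derivatives, as it can for real functions. The domain is the dual of a Banach space $E$ under the Mackey topology.

If $E$ contains $c_0$ and the cone lacks the Riesz decomposition property, we construct a sublinear function with lower semicontinuous scalarizations which has no subgradient at any point. If $E$ is strongly regular, L-embedded, or a Banach lattice not containing $c_0$, the weaker hypothesis does give subgradients. Thus among Banach lattices $c_0$ is the only obstruction. A second counterexample, on the dual of a separable space not containing $c_0$, shows that this is false for general Banach spaces.

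## 1. Introduction and notations.

Let $E$ be a real Banach space with closed unit ball $B$ and bidual $E''$. We give $X:=E'$ the Mackey topology $\tau(X,E)$, so that $X'=E$. For a nonvoid bounded $M\subset E$, let $\tilde M$ be its weak* closure in $E''$ and $s_M(h):=\sup_{z\in M}\langle h,z\rangle$ its support function. "Contains $c_0$" means "has a subspace isomorphic to $c_0$".

The range $Y$ is a separated locally convex space, ordered by a closed proper convex cone $C\ne\{0\}$ with dual cone $C'$. We always assume Zowe's condition

(b) *$C'$ has an interior point $y_0'$ for $\tau(Y',Y)$.*

It is automatic if $\dim Y<\infty$. It implies that $Y'=C'-C'$ and that $\{c\in C:\langle c,y_0'\rangle=1\}$ is a weakly compact base of $C$ [15, Proposition 4.1]. In particular, order intervals are weakly compact. The cone has the *Riesz decomposition property* if $[0,c_1+c_2]=[0,c_1]+[0,c_2]$ for all $c_1,c_2\in C$.

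Let $K\subset X$ be convex, let $f:K\to Y$ be convex, and let $x_0$ be an algebraically interior point of $K$. The subdifferential $\partial f(x_0)$ consists of the continuous linear maps $T:X\to Y$ with $T(x-x_0)\le f(x)-f(x_0)$ on $K$. For $y'\in C'$ put

$$q_{y'}(h):=(y'\circ f)'(x_0;h),\qquad A(y'):=\partial(y'\circ f)(x_0)=\{z\in E:\langle\cdot,z\rangle\le q_{y'}\}.$$

In place of continuity of $f$ we consider the condition

(L) *for each $y'\in C'$ the sublinear functional $q_{y'}$ is lower semicontinuous.*

Equivalently, $A(y')$ is a nonvoid closed bounded convex set with support function $q_{y'}$. For sublinear $f$ and $x_0=0$, condition (L) says that every $y'\circ f$ is lower semicontinuous. We then call $f$ *scalarly lower semicontinuous*.

Valadier [13] obtained subgradients of continuous convex functions with values in order complete lattices. Zowe [15] replaced the lattice structure by (b), for reflexive $X$, by selecting linearly from the sets $A(y')$ through an exposed point. Conditions on the range alone were studied by Fel'dman [4], Borwein [2] and Németh [10]. There a linear minorant is found algebraically, and continuity of $f$ is what makes it continuous. Rutsky [11] obtains linear selections of linear set-valued maps whose values have a compactness-type intersection property, and shows by an example that this hypothesis cannot simply be omitted.

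Under (L) neither continuity nor compactness is available. The sets $A(y')$ need not have extreme points, and their sums need not be closed. We prove the following.

* Subgradients exist if $E$ is strongly regular, L-embedded, or a Banach lattice not containing $c_0$ (Theorem 3.1 and Section 4).
* If $C$ lacks the Riesz decomposition property, existence fails whenever $E$ contains $c_0$ (Theorem 3.2). For such cones this settles the question for Banach lattices (Theorem 4.4).
* For the same cones, existence also fails for a certain separable $E$ not containing $c_0$ (Theorem 5.3).

We do not obtain a characterization among all Banach spaces.

For the positive result we select in $E''$ and bound the distance of the selection from $E$ by means of symmetric subsets of $\tilde A(y_0')$. Both counterexamples use two support functions whose difference has slope one along each member of a weak* null sequence.

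## 2. Auxiliary propositions.

In 2.1–2.4 we assume (L). Since $q_{y'}$ is additive and positively homogeneous in $y'$, comparison of support functions gives

$$A(y_1'+y_2')=\operatorname{cl}\big(A(y_1')+A(y_2')\big),\qquad \tilde A(y_1'+y_2')=\tilde A(y_1')+\tilde A(y_2').\tag{2.1}$$

Let $\Sigma$ be the set of linear maps $S:Y'\to E''$ with $Sy'\in\tilde A(y')$ for all $y'\in C'$. It is convex, and compact for pointwise weak* convergence. Put $\Sigma_0:=\{S\in\Sigma:S(Y')\subset E\}$. Every element of $C'$ has a positive multiple in $[0,y_0']:=C'\cap(y_0'-C')$, so this interval spans $Y'$.

The first two propositions adapt the argument of [15], with lexicographic maxima (cf. [14]) in place of exposed points.

PROPOSITION 2.1. *$\{Sy':S\in\Sigma\}=\tilde A(y')$ for every $y'\in C'$.*

PROOF. Given $h\in X$, well-order $X$ with $h$ first and order $E''$ lexicographically. This total order is compatible with the linear structure. Successive maximization shows that every nonvoid weak* compact set has a greatest element. By (2.1), the greatest element of $\tilde A(y')$ is additive and positively homogeneous in $y'\in C'$. It therefore extends to some $S\in\Sigma$, and $\langle h,Sy'\rangle=q_{y'}(h)$. The two weak* compact convex sets in the assertion thus have the same support function. ∎

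PROPOSITION 2.2. *For $S\in\Sigma_0$ there is $T\in\partial f(x_0)$ with $y'\circ T=Sy'$ for all $y'\in Y'$.*

PROOF. For $x\in K$ the linear form
$$y'\mapsto\langle f(x)-f(x_0),y'\rangle-\langle x-x_0,Sy'\rangle$$
is nonnegative on $C'$. By (b) it is Mackey continuous, so it is given by an element of $Y$. This element lies in $C$ by the bipolar theorem. As $K-x_0$ is absorbing, $\langle Th,y'\rangle=\langle h,Sy'\rangle$ defines a linear $T:X\to Y$ satisfying the subgradient inequality. It is weakly continuous because $S(Y')\subset E$, and hence continuous [12, IV.7.4]. ∎

We now look for elements of $\Sigma_0$. For a nonvoid closed bounded convex $M\subset E$, a point $k\in M$ and $\delta>0$, put

$$D(k,\delta):=\{z\in E'':k+z,\ k-z\in\tilde M+\delta\tilde B\}.$$

PROPOSITION 2.3. *Let $M=A(y_0')$, $k\in M$, $S\in\Sigma$ and $\|Sy_0'-k\|\le\delta$. Then $Sy'\in D(k,\delta)+E$ for all $y'\in[0,y_0']$.*

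PROOF. By (2.1) choose $a\in A(y')$ and $b\in A(y_0'-y')$ with $\|k-a-b\|\le\delta$. For $z:=Sy'-a$ we have

$$k+z=(Sy'+b)+(k-a-b),\qquad k-z=\big(a+S(y_0'-y')\big)+(k-Sy_0').$$

In each sum the first term lies in $\tilde M$ and the second in $\delta\tilde B$. ∎

Call a finite convex combination $\sum\lambda_ik_i$ of points of $M$ *$\varepsilon$-tight* if there is $\delta>0$ such that

$$\operatorname{dist}\Big(\sum\lambda_iz_i,\,E\Big)\le\varepsilon\quad\text{whenever } z_i\in D(k_i,\delta).\tag{2.2}$$

This is a property of the points and weights, not merely of the value of the sum. We say that $E$ has *property* (T) if, for every such $M$ and every $\varepsilon>0$, the values of the $\varepsilon$-tight combinations are norm dense in $M$. The definition and the next proof are modelled on the $\varepsilon$-strong extreme points and approximate bushes of Kunen and Rosenthal [8].

PROPOSITION 2.4. *If $E$ has property* (T), *then $\{Sy_0':S\in\Sigma_0\}$ is norm dense in $M=A(y_0')$.*

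PROOF. Fix $k_\emptyset\in M$ and $r_\emptyset>0$. We construct a finitely branching tree. Suppose that $k_s\in M$ and $r_s>0$ are given at a node $s$ of height $|s|$. Choose a $2^{-|s|}$-tight combination $\sum_i\lambda_{si}k_{si}$ within $r_s/2$ of $k_s$, and let $\delta_s$ be its constant in (2.2). The successors of $s$ are the nodes $si$, and we put $r_{si}:=\min(\delta_s,r_s/2)$.

Fix $N$. For $|s|\ge N$ choose $S_s^N\in\Sigma$ with $S^N_sy_0'=k_s$, by Proposition 2.1. For $|s|<N$ define $S_s^N:=\sum_i\lambda_{si}S^N_{si}$ by downward recursion. Downward induction gives $\|S_s^Ny_0'-k_s\|\le r_s$ for all $s$.

As $N\to\infty$, the families $(S_s^N)_s$ have a cluster point $(S_s)_s$ in a product of copies of $\Sigma$. It satisfies

$$S_s=\sum_i\lambda_{si}S_{si},\qquad \|S_sy_0'-k_s\|\le r_s\qquad\text{for all } s.$$

Let $y'\in[0,y_0']$. Proposition 2.3 gives $S_{si}y'\in D(k_{si},\delta_s)+E$, so $\operatorname{dist}(S_sy',E)\le2^{-|s|}$. For each $n$, the map $S_\emptyset$ is a convex combination of the $S_s$ with $|s|=n$. Hence $S_\emptyset y'\in E$. Thus $S_\emptyset\in\Sigma_0$, and $\|S_\emptyset y_0'-k_\emptyset\|\le r_\emptyset$. ∎

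We turn to the mechanism of the counterexamples. An *exchange pair* in a Banach space $E_0$ consists of two nonvoid bounded convex sets $P,Q\subset E_0$ for which there is a weak* null sequence $(x_n)_{n\ge1}$ in $E_0'$ such that:

(E1) $\langle x_n,P\rangle\subset[-1,0]$ and $\langle x_n,Q\rangle\subset[0,1]$ for all $n$;

(E2) for all $a\in P$, $b\in Q$ and $n\geq 1$ there is $w\in E_0$ with $a+w\in Q$, $b-w\in P$ and $\langle x_n,w\rangle=1$.

PROPOSITION 2.5. *For an exchange pair, $F:=s_Q-s_P$ satisfies*

$$F\Big(h+\sum t_nx_n\Big)=F(h)+\sum t_n\qquad(h\in E_0',\ (t_n)\in\ell_1).$$

PROOF. With $a,b,w$ as in (E2) and $t$ real,

$$\langle h+tx_n,a\rangle+\langle h,b\rangle+t=\langle h+tx_n,a+w\rangle+\langle h,b-w\rangle\le s_Q(h+tx_n)+s_P(h).$$

Taking suprema over $a$ and $b$ gives $F(h+tx_n)\ge F(h)+t$. Replacing $(h,t)$ by $(h+tx_n,-t)$ gives equality. The assertion follows because $(x_n)$ is bounded and $F$ is norm continuous. ∎

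PROPOSITION 2.6. *Let $E_0$ have an exchange pair, let $E_1$ be $c_0$ or $\ell_1$, and let $E$ have a subspace isomorphic to $E_0\oplus E_1$. If $C$ lacks the Riesz decomposition property, there is a scalarly lower semicontinuous sublinear $p:X\to Y$ with $\partial p(x)=\emptyset$ for all $x\in X$.*

PROOF. Choose $c_1,c_2\in C$ and $u\in[0,c_1+c_2]$ outside $[0,c_1]+[0,c_2]$. Then $y:=2u-c_1-c_2$ satisfies

$$\pm y\le c_1+c_2,\qquad y\notin I:=[-c_1,c_1]+[-c_2,c_2].\tag{2.3}$$

The set $I$ is symmetric and weakly compact.

Assume first that $E=E_0\oplus E_1$. Let $e_n$ be the unit vectors of $E_1$, put $v:=\sum2^{-n}e_n$, and define $R:E_1'\to E_0'$ by
$$Rg:=\sum2^{-n}\langle g,e_n\rangle x_n.$$
This map is weak* continuous, being the transpose of $z\mapsto\sum2^{-n}\langle x_n,z\rangle e_n$. By Proposition 2.5,

$$F(h+Rg)=F(h)+\langle g,v\rangle.\tag{2.4}$$

With $\varphi:=s_P+s_Q$, define

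$$p(h,g):=\varphi(h+Rg)\,c_1+\varphi(h)\,c_2+F(h)\,y.$$

Let $y'\in C'$ and $\gamma_i:=\langle c_i,y'\rangle\ge0$. By (2.3), $\langle y,y'\rangle=\theta(\gamma_1+\gamma_2)$ for some $\theta\in[-1,1]$. The functional
$$\psi:=\varphi+\theta F=(1-\theta)s_P+(1+\theta)s_Q$$
is sublinear and weak* lower semicontinuous. By (2.4),

$$y'\circ p(h,g)=\gamma_1\psi(h+Rg)+\gamma_2\psi(h)-\theta\gamma_1\langle g,v\rangle.\tag{2.5}$$

So every $y'\circ p$ is sublinear and lower semicontinuous. Since $C$ is closed, $p$ is sublinear.

Suppose that $T\in\partial p(x)$. Then $T\le p(x+\cdot)-p(x)\le p$. Let $g_n$ be $2^n$ times the $n$-th coordinate functional, so that $Rg_n=x_n$. We have $\varphi(\pm x_n)\le1$ by (E1), and $F(\pm x_n)=\pm1$. Therefore

$$\pm T(0,g_n)\le c_1,\qquad \pm T(x_n,-g_n)\le c_2\pm y.$$

It follows that $T(x_n,0)\in y+I$ for all $n$. But $T(x_n,0)\to0$ weakly, so $0\in y+I$. This contradicts (2.3).

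For larger $E$, use $p\circ\pi$, where $\pi:X\to(E_0\oplus E_1)'$ is the restriction map. A continuous linear $T\le p\circ\pi$ vanishes on $\ker\pi$, so $T=T_0\circ\pi$ with $T_0\le p$. Each $y'\circ T\in E$ annihilates $\ker\pi$ and so lies in $E_0\oplus E_1$. Hence $T_0$ is weakly continuous, which was just shown to be impossible. ∎

## 3. Main theorems.

As in [15], $f$ is called Gateaux differentiable at $x_0$ if its difference quotients have a two-sided limit in $Y$ in every direction.

THEOREM 3.1. *Let $E$ have property* (T), *and assume* (b) *and* (L). *Then*

(i) *$\partial f(x_0)\neq\emptyset$;*

(ii) *$y'\circ\partial f(x_0)$ is norm dense in $\partial(y'\circ f)(x_0)$ for every $y'\in C'$;*

(iii) *$f$ is Gateaux differentiable at $x_0$ exactly when $\partial f(x_0)$ is a singleton.*

PROOF. Propositions 2.4 and 2.2 give (i).

For (ii) we may assume that $y'\in[0,y_0']$. Given $h\in X$ and $\varepsilon>0$, Proposition 2.4 yields $S\in\Sigma_0$ with $\langle h,Sy_0'\rangle>q_{y_0'}(h)-\varepsilon$. Subtracting $\langle h,S(y_0'-y')\rangle\le q_{y_0'-y'}(h)$, we get $\langle h,Sy'\rangle>q_{y'}(h)-\varepsilon$. So the convex subset $y'\circ\partial f(x_0)$ of $A(y')$ has support function $q_{y'}$, and is therefore dense.

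For (iii), let $\partial f(x_0)=\{T\}$. By (ii), $q_{y_0'}=y_0'\circ T$. For small $\lambda>0$ the element
$$c_\lambda:=\lambda^{-1}\big(f(x_0+\lambda h)-f(x_0)\big)-Th$$
lies in $C$, and $\langle c_\lambda,y_0'\rangle\to0$ as $\lambda\downarrow0$. The base of $C$ is bounded, so $c_\lambda\to0$. Applying this to $h$ and $-h$ proves differentiability. Conversely, if the two-sided derivative exists, the subgradient inequality in the directions $\pm h$ forces every subgradient to equal it. By (i) there is one. ∎

THEOREM 3.2. *Let $E$ contain $c_0$, and let $C$ satisfy* (b) *and lack the Riesz decomposition property. Then some scalarly lower semicontinuous sublinear $p:X\to Y$ has no subgradient at any point.*

PROOF. In $E_0=c_0$ take $Q:=\{b:0\le b_j\le1\text{ for all }j\}$, $P:=-Q$, and the coordinate functionals $x_n$. Then (E1) is clear. For (E2) put $w_n:=1$ and $w_j:=b_j-a_j$ for $j\neq n$. Since $c_0\oplus c_0$ is isomorphic to $c_0$, Proposition 2.6 applies. ∎

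REMARK. For $h=(h_j)$ and $g=(g_j)$ in $\ell_1$, this example reads

$$p(h,g)=\sum|h_j+2^{-j}g_j|\;c_1+\sum|h_j|\;c_2+\sum h_j\;y.$$

We may regard its domain as a dense subspace of the Hilbert space $\ell_2\oplus\ell_2$. By (2.5), each $y'\circ p$ with $y'\in C'$ is then still the supremum of its continuous linear minorants. The same proof shows that $p$ has none. So on a Hilbert space these scalar formulas cannot replace the interior point assumed in [15].

REMARK. If $E$ is reflexive, then $\Sigma_0=\Sigma$, and Proposition 2.1 gives equality in 3.1 (ii), as in [15, Theorem 3.4]. For every nonreflexive $E$ equality can fail. By James's theorem there is $h$ of norm one that does not attain its norm. Put $M:=\{z\in2B:\langle h,z\rangle=-1\}$ and $f:=(s_B,s_M)$, with values in the coordinatewise ordered plane. For $y'=(1,1)$ the set $y'\circ\partial f(0)=B+M$ omits $0$, while its closure contains $0$.

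## 4. Spaces with property (T).

Let $M\subset E$ be nonvoid, closed, bounded and convex. A *slice* of $M$ is a nonvoid set of the form $\{k\in M:\langle h,k\rangle>\alpha\}$. The values of the $\varepsilon$-tight combinations form a convex set. By the separation theorem they are dense as soon as they meet every slice.

The space $E$ is *strongly regular* if every such $M$ has convex combinations of slices of arbitrarily small diameter. Examples are the spaces with the Radon–Nikodým property and the duals of spaces not containing $\ell_1$ [5]. We use Bourgain's lemma [5, Lemma II.1]: every nonvoid relatively weakly open subset of $M$ contains a convex combination of slices of $M$.

PROPOSITION 4.1. *Strongly regular spaces have property* (T).

PROOF. Let $U=\{k\in M:\langle h,k\rangle>\alpha\}$ be a slice, and let $\alpha<\beta<s_M(h)$. The set $M\cap\{h\ge\beta\}$ has a convex combination of slices of diameter at most $\varepsilon$. Each of these slices meets $\{h>\beta\}$ in a nonvoid relatively weakly open subset of $M$. By Bourgain's lemma, $U$ therefore contains a convex combination $\sum\lambda_iU_i$ of slices of $M$ of diameter at most $\varepsilon$. Write
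$$U_i=\{k\in M:\langle h_i,k\rangle>s_M(h_i)-4\alpha_i\},\qquad \|h_i\|\le1,\quad\alpha_i>0.$$
Choose $k_i\in M$ with $\langle h_i,k_i\rangle>s_M(h_i)-\alpha_i$, and let $\delta$ be the minimum of $\varepsilon$ and the $\alpha_i$.

Let $z_i\in D(k_i,\delta)$. The condition on $k_i-z_i$ gives $\langle h_i,z_i\rangle>-2\alpha_i$. Choose $m_i\in\tilde M$ within $\delta$ of $k_i+z_i$. Then $\langle h_i,m_i\rangle>s_M(h_i)-4\alpha_i$, so $m_i\in\tilde U_i$. Weak* closure does not increase diameters. Hence $\|\sum\lambda_i(m_i-k_i)\|\le\varepsilon$, and $\|\sum\lambda_iz_i\|\le2\varepsilon$. Thus $\sum\lambda_ik_i$ is $2\varepsilon$-tight and has its value in $U$. ∎

The space $E$ is *L-embedded* if $E''=E\oplus_1E_s$ for some subspace $E_s$. Examples are $L_1$-spaces and preduals of von Neumann algebras [6, Chapter IV].

PROPOSITION 4.2. *L-embedded spaces have property* (T).

PROOF. Let a slice be defined by $h$, and put $\Phi(z):=\|z\|+N\langle h,z\rangle$ on $E''$, where $N>0$. Being weak* lower semicontinuous, $\Phi$ has the same supremum $\sigma$ on $M$ and on $\tilde M$. Choose $k\in M$ with $\Phi(k)>\sigma-\varepsilon/2$. If $N$ is large enough, every such $k$ lies in the slice.

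Let $z\in D(k,\delta)$ have component $z_s$ in $E_s$. Then

$$\Phi(k)+\|z_s\|\le\tfrac12\big(\Phi(k+z)+\Phi(k-z)\big)\le\sigma+(1+N\|h\|)\delta.$$

For small $\delta$ this gives $\|z_s\|\le\varepsilon$. So the single point $k$ is $\varepsilon$-tight. ∎

In a Banach lattice not containing $c_0$, norm bounded increasing sequences converge and order intervals are weakly compact [9, II, Theorems 1.c.4 and 1.b.16].

PROPOSITION 4.3. *Banach lattices not containing $c_0$ have property* (T).

PROOF. We first show that each $z\in D(k,\delta)$ lies in the weak* closure of
$$W(k):=\{w\in E:k\pm w\in M+2\delta B\}.$$
Let $V$ be a convex weak* neighbourhood of $z$. The pairs $(a,b)\in(M+\delta B)^2$ with $(a-b)/2\in V$ form a convex set whose weak* closure contains $(k+z,k-z)$. Hence $k$ lies in the weak closure, and so in the norm closure, of their midpoints. For a pair whose midpoint is within $\delta$ of $k$, we have $(a-b)/2\in V\cap W(k)$.

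Now let $\sum\lambda_ik_i$ be a combination which is not $\varepsilon$-tight. Call $m:=\sum\lambda_i|k_i|$ its modulus, and fix $\delta>0$. For $w_i\in W(k_i)$ put
$$d:=\sum\lambda_i(|w_i|-|k_i|)^+.$$
Then $|\sum\lambda_iw_i|\le m+d$, so $\sum\lambda_iw_i\in[-m,m]+\|d\|B$. If $\|d\|\le\varepsilon$ held for all choices of the $w_i$, the first step and the weak compactness of $[-m,m]$ would give
$$\sum\lambda_iD(k_i,\delta)\subset[-m,m]+\varepsilon\tilde B,$$
and hence (2.2). So we can choose the $w_i$ with $\|d\|>\varepsilon$.

Replace each $k_i$ by two points of $M$ within $2\delta$ of $k_i+w_i$ and $k_i-w_i$, each with weight $\lambda_i/2$. The value of the combination moves by at most $2\delta$. Since
$$\tfrac12\big(|k+w|+|k-w|\big)=|k|+(|w|-|k|)^+,$$
the new modulus is within $2\delta$ of $m+d$.

Suppose that no $\varepsilon$-tight combination has its value within $r>0$ of some $k\in M$. Starting from $k$, repeat the replacement with constants $\delta_n$ such that $\sum2\delta_n<r$. This yields $d_n\ge0$ with $\|d_n\|>\varepsilon$ and
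$$\|d_1+\dots+d_n\|\le2\sup_{z\in M}\|z\|+r.$$
These sums form a bounded increasing sequence that does not converge, a contradiction. ∎

THEOREM 4.4. *Let $E$ be a Banach lattice, and let $C$ satisfy* (b) *and lack the Riesz decomposition property. The following are equivalent.*

(i) *$E$ does not contain $c_0$.*

(ii) *$\partial f(x_0)\ne\emptyset$ for every convex $f:K\to Y$ and every algebraically interior point $x_0$ of $K\subset X$ at which* (L) *holds.*

(iii) *Every scalarly lower semicontinuous sublinear $p:X\to Y$ has a continuous linear minorant.*

PROOF. Proposition 4.3 and Theorem 3.1 show that (i) implies (ii). Statement (iii) is a special case of (ii), and it implies (i) by Theorem 3.2. ∎

REMARK. In finite dimensions the restriction on $C$ is exactly the right one. A closed cone with the Riesz decomposition property is then generated by part of a basis $c_1,\dots,c_m$ of $Y$ [1, Chapter 3]. Let $y_i'$ be the dual basis and choose $a_i\in A(y_i')$. The coordinates of $f$ belonging to the remaining basis vectors are affine, so $h\mapsto\sum\langle h,a_i\rangle c_i$ is a subgradient. Thus (ii) holds for every Banach space $E$.

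COROLLARY 4.5. *Consider nonvoid closed bounded convex sets $A_1,\dots,A_4\subset E$ with $\operatorname{cl}(A_1+A_2)=\operatorname{cl}(A_3+A_4)$. If $E$ has property* (T), *then $(A_1+A_2)\cap(A_3+A_4)$ is dense in the common closure. If $E$ contains $c_0$, this intersection can be empty.*

PROOF. Order $Y:=\{y\in\mathbb R^4:y_1+y_2=y_3+y_4\}$ coordinatewise. The Riesz decomposition property fails for $(1,0,0,1)\le(1,0,1,0)+(0,1,0,1)$. The scalarly lower semicontinuous sublinear maps into $Y$ are precisely the maps $(s_{A_1},\dots,s_{A_4})$ given by such quadruples. Their subgradients at $0$ are the points $(a_i)\in\prod A_i$ with $a_1+a_2=a_3+a_4$. Apply Theorem 3.1 (ii) to the functional $y\mapsto y_1+y_2$, and Theorem 3.2. ∎

## 5. A counterexample without $c_0$.

In Theorem 3.2 the function $F$ is linear. In a separable space this forces a copy of $c_0$, by the following result (see [7]): if an element of $E_0''\setminus E_0$ is a difference of bounded weak* semicontinuous functions on the dual ball, then $E_0$ contains $c_0$. To avoid $c_0$, we adjoin the vectors required by (E2) freely. This is a form of the push-out construction of Kislyakov and Pisier (cf. [3]).

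We define finite sets $G_0\subset G_1\subset\cdots$ of indices, each index being of type $-$ or $+$. The set $G_0$ has one index of each type. A *cell of level* $n\ge1$ is a triple $\gamma=(n,i,j)$, where $i,j\in G_{n-1}$ have types $-$ and $+$ respectively. We obtain $G_n$ from $G_{n-1}$ by adding, for each such cell, two new indices $\gamma^-$ and $\gamma^+$ of the indicated types. With $G:=\bigcup G_n$ and the unit vectors $e_i$ of $\ell_1(G)$, put

$$\rho_\gamma:=e_{\gamma^-}+e_{\gamma^+}-e_i-e_j,\qquad E_0:=\ell_1(G)\big/\operatorname{cl}\operatorname{span}\{\rho_\gamma\}.$$

Let $\kappa$ be the quotient map. The spaces $H_n:=\kappa(\ell_1(G_n))$ are finite-dimensional and have dense union. Write $d_n(z):=\operatorname{dist}(z,H_n)$.

PROPOSITION 5.1. *$E_0$ has an exchange pair.*

PROOF. Let $P$ and $Q$ be the convex hulls of the $\kappa e_i$ with $i$ of type $-$ and of type $+$ respectively. Define $x_n:G\to\mathbb R$ to be $0$ on $G_{n-1}$. For cells $\gamma=(l,i,j)$ with $l\ge n$, put recursively

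$$x_n(\gamma^+):=x_n(i)+1,\qquad x_n(\gamma^-):=x_n(j)-1.$$

By induction, $x_n$ takes values in $\{-1,0\}$ on indices of type $-$ and in $\{0,1\}$ on those of type $+$. It annihilates every $\rho_\gamma$, so it defines an element of $E_0'$ of norm at most one. Since $x_n\to0$ pointwise on $G$, the sequence is weak* null, and (E1) holds.

For $a=\kappa e_i$ and $b=\kappa e_j$, take a cell $\gamma=(l,i,j)$ with $l\ge n$ and put $w:=\kappa(e_{\gamma^+}-e_i)$. Then $a+w=\kappa e_{\gamma^+}$, $b-w=\kappa e_{\gamma^-}$ and $\langle x_n,w\rangle=1$. The pairs $(a,b)$ admitting a $w$ as in (E2) form a convex set, so (E2) holds on all of $P\times Q$. ∎

The next estimate says that the two positive parts of an almost optimal representation of an element of $H_n$ are themselves close to $H_n$.

PROPOSITION 5.2. *For nonnegative $\mu,\nu\in\ell_1(G)$,*

$$d_n(\kappa\mu)\le\tfrac12\big(\|\mu\|_1+\|\nu\|_1-\|\kappa(\mu-\nu)\|\big)+2\,d_n\big(\kappa(\mu-\nu)\big).$$

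PROOF. Put $\sigma:=\mu-\nu$. Then $\mu=\sigma^++\mu\wedge\nu$ and $\|\mu\|_1+\|\nu\|_1=\|\sigma\|_1+2\|\mu\wedge\nu\|_1$. So it suffices to prove

$$d_n(\kappa\sigma^+)\le\tfrac12\big(\|\sigma\|_1-\|\kappa\sigma\|\big)+2\,d_n(\kappa\sigma).\tag{5.1}$$

First let $\sigma=\sigma_0+\sum\alpha_\gamma\rho_\gamma$, where the sum is finite and $\sigma_0\in\ell_1(G_n)$. Absorbing terms into $\sigma_0$, we may assume that only cells of level greater than $n$ occur. Put
$$\beta_1:=\sum\max(\alpha_\gamma,0)\rho_\gamma,\qquad\beta_2:=\sum\max(-\alpha_\gamma,0)\rho_\gamma.$$
For $\xi\in\ell_1(G)$, let $\xi^{\rm in}$ and $\xi^{\rm out}$ be its parts on $G_n$ and on $G\setminus G_n$.

An index outside $G_n$ has a positive coefficient in exactly one $\rho_\gamma$. So $\beta_1$ and $\beta_2$ cannot both be positive there, and
$$\eta:=-(\beta_1^{\rm out}\wedge\beta_2^{\rm out})\ge0.$$
Since $\sigma^{\rm out}=\beta_1^{\rm out}-\beta_2^{\rm out}$, we have

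$$(\sigma^{\rm out})^+=\beta_1^{\rm out}+\eta,\qquad(\sigma^{\rm out})^-=\beta_2^{\rm out}+\eta.\tag{5.2}$$

The coordinates of $\beta_k$ sum to zero, and $\beta_k^{\rm in}\le0$. Summing coordinates in (5.2) therefore gives
$$\|\sigma^{\rm out}\|_1=\|\beta_1^{\rm in}\|_1+\|\beta_2^{\rm in}\|_1+2\|\eta\|_1.$$
Also $\kappa\beta_k^{\rm out}=-\kappa\beta_k^{\rm in}\in H_n$. Hence
$$\|\kappa\sigma\|=\|\kappa(\sigma^{\rm in}-\beta_1^{\rm in}+\beta_2^{\rm in})\|\le\|\sigma\|_1-2\|\eta\|_1.$$
By (5.2), $\kappa\sigma^+\in H_n+\kappa\eta$. This proves (5.1) in the present case.

For arbitrary $\sigma$ and any $d>d_n(\kappa\sigma)$, there is an element of the above form within distance $d$ of $\sigma$. Passing to it changes each of $d_n(\kappa\sigma^+)$ and $\frac12(\|\sigma\|_1-\|\kappa\sigma\|)$ by at most $d$. This gives (5.1) in general. ∎

THEOREM 5.3. *The separable Banach space $E:=E_0\oplus\ell_1$ does not contain $c_0$. Nevertheless, for every cone $C$ satisfying* (b) *and lacking the Riesz decomposition property, some scalarly lower semicontinuous sublinear $p:X\to Y$ has no subgradient at any point.*

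PROOF. The function $p$ is supplied by Propositions 5.1 and 2.6.

A Banach space fails to contain $c_0$ exactly when all its weakly unconditionally Cauchy series converge [9, I, Proposition 2.e.4]. This property passes to direct sums of two spaces, so it suffices to treat $E_0$.

Suppose that $E_0$ contains $c_0$, and let $\varepsilon:=1/200$. By James's distortion theorem [9, I, Proposition 2.e.3] there are $z_k\in E_0$ with

$$\max|t_k|\le\Big\|\sum t_kz_k\Big\|\le(1+\varepsilon)\max|t_k|$$

for all finite scalar sequences. The vectors $u_1:=z_1+z_2$, $u_2:=z_1-z_2$ and $u_3:=-z_1$ have mutual distances at least $2$. Fix $n$ with $d_n(u_i)\le\varepsilon$ for $i=1,2,3$.

Let $k\ge3$. Since $\|z_k+u_i\|\le1+\varepsilon$, we can write
$$z_k+u_i=\kappa(\mu_i-\nu_i),\qquad\mu_i,\nu_i\ge0,\qquad\|\mu_i\|_1+\|\nu_i\|_1\le1+2\varepsilon.$$
For $i\ne j$, apply Proposition 5.2 to $\mu_i+\nu_j$ and $\nu_i+\mu_j$, whose difference is mapped to $u_i-u_j$. We get

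$$d_n\big(\kappa(\mu_i+\nu_j)\big)\le2\varepsilon+4\varepsilon=6\varepsilon.\tag{5.3}$$

If $l$ is the third index, then $\mu_i-\mu_j=(\mu_i+\nu_l)-(\mu_j+\nu_l)$, so $d_n(\kappa(\mu_i-\mu_j))\le12\varepsilon$. Moreover
$$\|\kappa(\mu_i-\mu_j)\|\ge2-\|\nu_i\|_1-\|\nu_j\|_1\ge\|\mu_i\|_1+\|\mu_j\|_1-4\varepsilon.$$
A second application of Proposition 5.2 gives $d_n(\kappa\mu_i)\le26\varepsilon$ for each $i$. By (5.3), $d_n(\kappa\nu_1)\le32\varepsilon$. As $z_k=\kappa\mu_1-\kappa\nu_1-u_1$, we conclude that
$$d_n(z_k)\le59\varepsilon<\tfrac13\qquad\text{for all }k\ge3.$$
The $z_k$ are bounded and have mutual distances at least $1$. So $H_n$ contains a bounded sequence with mutual distances at least $1/3$. This is impossible, since $H_n$ is finite-dimensional. ∎
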